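# THE VECTOR-OPERATION COMPLEXITY OF LARGE-SCALE EIGENSPACE COMPUTATION IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many eigenvectors of a sparse symmetric matrix are wanted, dense operations on the basis often cost more than the products with the matrix. We determine, up to logarithmic factors, how much work is unavoidable. We consider solvers that build their vectors from Gaussian ones by vector updates and by matrix-vector products, each product being priced at $d$ updates. Both operations incur worst-case normwise rounding errors. Preconditioning and fast matrix multiplication lie outside this model. For matrices of norm at most one whose $k$ negative eigenvalues are at distances at least $\gamma_1\le\dots\le\gamma_k$ from zero, the worst-case cost of an orthonormal basis of the corresponding eigenspace is $k^2+\sqrt{d\kappa}\sum_i\gamma_i^{-1/2}$, where $\kappa=\max\{d,\max_i\min(i,d/\gamma_i)\}$. The lower bound assumes that the dimension is polynomially large in $dk/\gamma_1$, and it holds even if inner products are free and the solver knows the matrix. The upper bound is attained by a two-slice filtering algorithm with logarithmically many bits. For $d=O(1)$, a common gap $\gamma$ and $k\le1/\gamma$, the cost is $k^{3/2}/\sqrt\gamma$. This compares with $k/\sqrt\gamma+k^2$ in exact arithmetic and with $k^2/\sqrt\gamma$ for deflated Krylov methods.

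**Key words.** eigenvalue computation, orthogonalization, rounding errors, lower bounds, polynomial filtering

**AMS subject classification.** 65F15, 65G50, 65Y20, 68Q17

## 1. Introduction.

An iterative solver for the $k$ smallest eigenvalues of a sparse symmetric matrix $A\in\mathbb R^{n\times n}$ performs two kinds of work. It multiplies vectors by $A$, and it combines vectors with one another in order to keep them independent. The first kind, the sparse matrix-vector products (SpMVs), grows linearly with $k$. The second typically grows quadratically, and it dominates once $k$ is large.

Wen, Yang, Liu and Zhang [20] addressed this bottleneck by minimizing the trace-penalty function, whose gradient is

$$AX+\mu X(X^{\mathrm T}X-I),\qquad X\in\mathbb R^{n\times k}. \tag{1.1}$$

Their method replaces most of the Rayleigh-Ritz (RR) steps of LOBPCG [10] by matrix-matrix products, which parallelize better. As they observe, the operation count need not decrease: every evaluation of (1.1) still takes on the order of $nk^2$ operations. This raises the question whether the dense work can be removed by a better formulation, and if not, how much of it is necessary.

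The published lower bounds that we know count other resources. Let $\gamma$ be the relative gap after the $k$-th eigenvalue. Simchowitz, El Alaoui and Recht [18] proved that on the order of $k\log n/\sqrt\gamma$ products with $A$ are necessary, which matches block Krylov iteration [12]. Related bounds for low-rank approximation appear in [2, 22], and data movement for dense eigenproblems is studied in [3]. In exact arithmetic there is little more to prove, because one Chebyshev filter followed by one orthonormalization attains the optimal product count. That filter, however, amplifies the wanted eigenvectors by exponentially different factors, so rounding errors destroy the computed basis.

Two approaches are known to work with few bits. A bounded filter needs only one orthonormalization, but it takes about $k/\gamma$ products. LazySVD [1] takes about $k/\sqrt\gamma$ products, and Kacham and Woodruff [9] proved that a variant of it is stable. Each of its products involves a deflated matrix, which costs up to order $nk$ further operations.

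We measure work in operations on vectors of length $n$ and price one SpMV at $d$ such operations. For a sparse matrix, $d$ is about the number of nonzeros per row. Our main result implies that, up to logarithmic factors, the optimal worst-case cost is

$$k^2+\sqrt{d(d+k)}\;\frac{k}{\sqrt\gamma}. \tag{1.2}$$

Thus the effective price of a product is the geometric mean of its price $d$ in exact arithmetic and its price $d+k$ under full deflation. More generally, we find the optimal cost for every prescribed sequence of lower bounds on the $k$ individual gaps. The result concerns unpreconditioned solvers with Gaussian starting vectors, classical vector arithmetic and worst-case normwise rounding errors. The lower bound requires $n$ to be polynomially large in the other parameters, and the upper bound requires logarithmically many bits.

The lower bound is the main contribution. Its starting point is that a program with $W$ vector operations has a description of $W$ times logarithmically many bits. We show that the length of this description limits the total exponential growth of rounding errors that the program can cancel. The principle is analogous to the data-rate theorem of control theory [14]. Two other ingredients have precedents. Chebyshev nodes of high multiplicity are used for lower bounds in [2]. Polynomials constrained on tiny intervals around the eigenvalues appear in Greenbaum's analysis of the Lanczos method [7], and with geometrically spread intervals in [13]. Our algorithm combines spectrum slicing with polynomial filters [6, 11], locking, and a randomized range finder [8]. Reducing dense work by selective orthogonalization [15] or by filtering [11, 21] is well established. What we add is the optimal slice width and a finite-precision cost bound that meets the lower bound.

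Section 2 describes the model and the lower bound, and Section 3 presents the algorithm. Section 4 compares costs, and Section 5 concludes. Technical proofs are collected in Appendix A. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\log^+t=\max(0,\log t)$, and $c,C$ denote positive absolute constants whose values may change.

## 2. Vector Solvers: Model Analysis.

### 2.1. The Model and the Lower Bound.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and let $Q_k$ contain orthonormal eigenvectors for the first $k$ of them. Given a *gap profile* $0<\gamma_1\le\dots\le\gamma_k\le1$, let $\mathcal A$ be the class of real symmetric $n\times n$ matrices with

$$\|A\|\le1,\qquad \lambda_{k+1}\ge0,\qquad \lambda_{k+1-i}\le-\gamma_i\quad(i=1,\dots,k). \tag{2.1}$$

The matrix has thus been scaled, and shifted so that the wanted eigenvalues are the negative ones. An unknown shift is discussed in Section 3.3.

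Fix a price $d\ge1$ and a precision $u\in(0,1)$. A *vector solver* may store any number of vectors in $\mathbb R^n$. It starts with none and uses the following operations, in which $x$ and $y$ are stored vectors.

1. *Draw*, at cost 1: store a standard Gaussian vector.
2. *Update*, at cost 1: store $\alpha x+\beta y+e$, where $\|e\|\le u(|\alpha|\|x\|+|\beta|\|y\|)$.
3. *SpMV*, at cost $d$: store $Ax+e$, where $\|e\|\le u\|x\|$.
4. *Inner product*, at cost 1: obtain $x^{\mathrm T}y$ with an error of at most $u\|x\|\|y\|$.

Scalar computations and random choices are free and exact, and each operation may depend on everything obtained earlier. The errors come from an *error rule*, which may be random and may depend on $A$ and on the run so far. The classical algorithms for $X^{\mathrm T}X$ and for $XS$, with $S\in\mathbb R^{k\times k}$, have cost of order $k^2$. The model therefore contains the usual unpreconditioned Lanczos, Davidson, subspace and gradient methods with Gaussian starting vectors.

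The output is a matrix $X$ of $k$ stored vectors. We call it *acceptable* if

$$\|X\|\le2,\qquad \sigma_{\min}(Q_k^{\mathrm T}X)\ge\tfrac12. \tag{2.2}$$

A solver is *reliable* if, for every $A\in\mathcal A$ and every error rule, its output is acceptable with probability at least $1/2$. Define

$$\kappa=\max\Big\{d,\ \max_{1\le i\le k}\min\big(i,\,d/\gamma_i\big)\Big\},\qquad \mathcal W=k^2+\sqrt{d\kappa}\,\sum_{i=1}^k\gamma_i^{-1/2}. \tag{2.3}$$

Note that $d\le\kappa\le\max(d,k)$. The number $\kappa$ marks a balance point. A filter that isolates the window $(-d/\kappa,0)$ costs about $\kappa$ per vector, and the window contains at most $\kappa$ eigenvalues.

**THEOREM 2.1.** *Let $n\ge(2dk/\gamma_1)^8$ and $L=\log(n/u)$. Every reliable vector solver has worst-case cost at least $c\,\mathcal W/L^2$. This remains true if the solver may read $A$ and all stored vectors exactly and at no cost.*

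Appendix A.4 contains the proof. By the last sentence of the theorem, cheaper ways of finding the coefficients, such as sketching, cannot improve on the bound.

### 2.2. Growth of Rounding Errors and Polynomial Filters.

We now state the three lemmas on which Theorem 2.1 rests. In this subsection $n$ exceeds an absolute constant, $k\le n^{1/4}$, and the solver has cost at most $W$, where $1\le W\le n^{1/4}$. Set

$$M=\lfloor n^{1/4}\rfloor,\qquad \eta=u/4,\qquad \vartheta=\eta/n^2,\qquad \rho=\eta^2/n^3 .$$

A *test matrix* is a diagonal matrix with $k$ entries in $[-1,0)$, whose other entries are divided as evenly as possible among the Chebyshev points $\beta_j=\sin^2(j\pi/2M)$, $j=0,\dots,M$. The diagonal form is only a convenience, since the model is orthogonally invariant.

Let $G=[g_1,\dots,g_M]\in\mathbb R^{n\times M}$ have independent $N(0,1/n)$ entries. We write $G_\beta$ for its rows belonging to the eigenvalue $\beta$, and $G_-$ for its rows belonging to negative eigenvalues. For a strictly upper triangular matrix $K\in\mathbb R^{M\times M}$, define

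$$\Phi_K(z)=\sum_{j=1}^M\log^+\frac{\vartheta}{\sigma_j(I-zK)},\qquad z\in\mathbb C .$$

When $K$ holds the coefficients of a run, $\Phi_K(\lambda)$ measures how strongly these coefficients would amplify independent errors along an eigenvector with eigenvalue $\lambda$. The first lemma bounds the total amplification by the cost.

**LEMMA 2.2.** *For every test matrix $A$ there is an error rule under which the following holds with probability at least $0.9$. All stored vectors lie in the range of a matrix $Y$ that satisfies*

$$Y=AYK+\eta G, \tag{2.4}$$

*where $K$ is strictly upper triangular with at most $W/d$ nonzero columns. Moreover,*

$$\sigma_{\min}(G_{\beta_j})\ge\frac1{2\sqrt M}\ \ (0\le j\le M),\qquad \|G_-\|\le3\sqrt{M/n}, \tag{2.5}$$

$$\|K\|\le 2M/\eta,\qquad \sum_{i=1}^k\Phi_K(\lambda_i)\le CLW. \tag{2.6}$$

The second lemma converts a successful run into one scalar polynomial. Finding $r$ eigenvectors forces $r$ times as much logarithmic growth as finding one.

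**LEMMA 2.3.** *Suppose that the conclusions of Lemma 2.2 hold, that $-\gamma<0$ is an eigenvalue of multiplicity at least $r\ge1$, and that the range of $Y$ contains the columns of an acceptable matrix. Then there is a polynomial $p$ of degree at most $W/d$ such that*

$$\max_{[0,1]}|p|\le1,\qquad \log|p(-\gamma)|\ge\tfrac16\,r\log n, \tag{2.7}$$

$$\log^+|p(z)|\le\Phi_K(\xi)+CrL\qquad\text{whenever }|z-\xi|\le2\rho. \tag{2.8}$$

If $\deg p\le N$ and $|p|\le1$ on $[0,1]$, the Bernstein-Walsh inequality [16] gives

$$\log|p(-\gamma)|\le2N\sqrt\gamma,\qquad \log|p(z)|\le2N\quad(|z|\le1). \tag{2.9}$$

The third lemma improves the first of these bounds when $p$ is also controlled near a geometric sequence of points in $[-1,-w]$. The number of points may be far smaller than the degree.

**LEMMA 2.4.** *There is an absolute constant $c_1>0$ with the following property. Let $0<e\gamma\le w\le1/e$, let $m$ be a positive integer, and let $0<\rho\le\min(1/m,1/e)$ satisfy*

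$$\log^2(1/w)\,\log(1/\rho)\le c_1m. \tag{2.10}$$

*For $j=1,\dots,m$ put $\xi_j=-w^{(j-1/2)/m}$ and $\omega_j=w^{1-j/m}-w^{1-(j-1)/m}$, so that $\sum_j\omega_j\le1$. If $\deg p\le N$, $|p|\le1$ on $[0,1]$, and $\log^+|p(z)|\le h_j$ for $|z-\xi_j|\le2\rho$, then*

$$\log|p(-\gamma)|\le C\sqrt{\gamma/w}\,\Big(Nw+\sum_{j=1}^m\omega_jh_j\Big).$$

These lemmas are proved in Appendices A.1–A.3. To obtain the theorem, we place some wanted eigenvalues at $-\gamma$ and others at the points $\xi_j$. A solver must then either use a filter of high degree or pay for the growth that it causes at the $\xi_j$.

### 2.3. Extensions.

Theorem 2.1 charges for updates and gives information away. The opposite accounting leads to the same bound.

**PROPOSITION 2.5.** *Under the assumption on $n$ in Theorem 2.1, the bound $c\,\mathcal W/L^2$ also holds when updates are exact and free, provided that the solver observes its vectors only through the charged, inexact inner products of Section 2.1.*

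The proof is at the end of Appendix A.4. The two results address the two dense products in (1.1) separately: forming $X^{\mathrm T}X$ consists of inner products, and multiplying $X$ by it consists of updates.

## 3. Algorithmic Framework.

### 3.1. Filters and Orthonormalization.

We divide the wanted eigenvalues into two overlapping slices. Those in a window $(-w,0)$ are found by Chebyshev acceleration, with deflation against the vectors of this window only. Those below $-w/2$ are found by a single bounded filter.

Given an accuracy $\epsilon\in(0,1/4]$, let $\Theta=C_*n/(\gamma_1\epsilon)$, where $C_*$ is a large absolute constant, and let $\ell=\log\Theta$. Denote by $\mathcal T_s$ the Chebyshev polynomial of degree $s$. For $0<w\le1$, the quadratic $\phi(x)=1-x(x+w)$ exceeds one on $(-w,0)$ and takes values in $[-1,1]$ on the rest of $[-1,1]$. We use three filters:

$$f(x)=\mathcal T_{\lceil1/w\rceil}(\phi(x)),\qquad q_g(x)=\mathcal T_{\lceil60\ell/\sqrt g\rceil}\Big(\frac{x}{1+g/4}\Big),\qquad \chi(x)=\frac{\int_x^0\mathcal T_s(\phi(t))^2dt}{\int_{-1}^0\mathcal T_s(\phi(t))^2dt}.$$

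Here $0<g\le1$ and $s=\lceil15\ell/w\rceil$. The filters $f$ and $\chi$ are applied through their Chebyshev expansions on $[-1,1]$, and $q_g$ through its expansion on $[-1,1+2g]$.

Orthonormalization uses matrix-matrix products. Given a block $Y$ and a threshold $\tau$, we compute $Y^{\mathrm T}Y$ and its eigenpairs $(\theta_i,s_i)$. We denote by $\operatorname{orth}(Y,\tau)$ the matrix whose columns are the vectors $Ys_i/\sqrt{\theta_i}$ with $\theta_i\ge\tau^2$.

### 3.2. The Two-Slice Algorithm.

In Algorithm 1, the operators $F$, $\Pi$ and $B$ are only applied to vectors and are never formed.

**Algorithm 1: Eigenspace by two slices**

Input: $A$, $k$, $\gamma_1$, $\epsilon$, and a width $w_0\in[1/(2k),1]$.

1. Draw $w$ uniformly from $[w_0/2,w_0]$. Let $F=f(A)$ and let $V$ be empty.
2. For $g=1,\frac12,\frac14,\dots$, ending with the first $g\le\gamma_1/(4w)$:
   - (a) Let $\Pi=I-VV^{\mathrm T}$ and $B=\Pi F\Pi$.
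   - (b) For $b=1,2,4,\dots$, draw a Gaussian $\Omega\in\mathbb R^{n\times b}$ and set $U=\operatorname{orth}(\Pi q_g(B)\Omega,\Theta^3)$, until $U$ has fewer than $b$ columns.
   - (c) Perform an RR step for $B$ on $U$. Let $Z$ contain the Ritz vectors with Ritz values at least $1+3g/4$.
   - (d) Set $V=\operatorname{orth}([V,Z],1/2)$.
3. Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$ and return $X=\operatorname{orth}([\chi(A)\Omega,V],\Theta^{-4})$.

**THEOREM 3.1.** *Let $A\in\mathcal A$, $n\ge2k$ and $d/(2\kappa)\le w_0\le d/\kappa$. Suppose that $u\le\Theta^{-C}$ for a sufficiently large absolute constant $C$. For every error rule, with probability at least $0.9$, Algorithm 1 has cost $O(\ell\,\mathcal W)$ and returns $X\in\mathbb R^{n\times k}$ with*

$$\|X^{\mathrm T}X-I\|\le\epsilon,\qquad \|(I-Q_kQ_k^{\mathrm T})X\|\le\epsilon. \tag{3.1}$$

Stopping the algorithm when it exceeds this budget gives a reliable solver. If $u$ is a fixed inverse power of $\Theta$, Theorems 2.1 and 3.1 therefore agree up to a factor $O(\ell^3)$. Ritz pairs can be obtained from $X$ at a further cost of $dk+O(k^2)$.

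Correctness follows from a lemma that does not assume (2.1). Let $P_+$ be the spectral projector of $A$ for $[0,1]$, and let $n_g$ be the number of eigenvalues of $F$ in $(1,1+3g]$.

**LEMMA 3.2.** *Let $A$ be symmetric with $\|A\|\le1$, and let $u$ be as in Theorem 3.1. With probability at least $1-1/\Theta$, the following statements hold for as long as the block size $b$ has not exceeded $n$.*

- *(a) At level $g$, each $U$ has at most $n_g$ columns. The number of columns of $V$ never exceeds the number of eigenvalues of $A$ in $(-w,0)$.*
- *(b) The output satisfies $\|X^{\mathrm T}X-I\|\le\epsilon$ and $\|P_+X\|\le\epsilon$.*
- *(c) If $\lambda_k\le-\gamma_1$, then $X$ has at least $k$ columns.*

The lemma and the theorem are proved in Appendices A.5 and A.6.

### 3.3. Parameter Adjustment.

The gap profile enters the algorithm only through $\gamma_1$ and $w_0$, and Lemma 3.2 holds for every allowed $w_0$. One may therefore interleave the runs for all powers of two in $[1/(2k),1]$ and stop when one of them finishes. This multiplies the cost by $O(\log 2k)$ and requires no knowledge of $\gamma_2,\dots,\gamma_k$.

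For the bound (1.2), the location of the gap is not needed either.

**PROPOSITION 3.3.** *Let $A$ be symmetric with $\|A\|\le1$, $n\ge2k$ and $\lambda_{k+1}-\lambda_k\ge\gamma$, where $0<\gamma\le1$. Define $\Theta$ and $\ell$ with $\gamma_1=\gamma/8$, and let $u$ be as in Theorem 3.1. A vector solver that is given only $k,\gamma,\epsilon,d$ achieves (3.1), with probability at least $0.8$, at cost $O\big(\ell^2(k^2+\sqrt{d(d+k)}\,k/\sqrt\gamma)\big)$.*

The proof, by bisection on the shift, is in Appendix A.7.

## 4. Cost Analysis and Comparison.

Consider first the flat profile $\gamma_1=\dots=\gamma_k=\gamma$. If $k\le d/\gamma$, then $\kappa=\max(d,k)$. Otherwise both $\mathcal W$ and (1.2) are of order $k^2$. In either case $\mathcal W$ agrees with (1.2) up to a constant. Table 1 compares the resulting costs. Multiplying an entry by $n$ gives a count of scalar operations.

TABLE 1. *Cost for a flat profile, with logarithmic factors omitted*

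| Method | Arithmetic | Cost |
|---|---|---|
| One Chebyshev filter, one orthonormalization | exact | $dk/\sqrt\gamma+k^2$ |
| One bounded filter, one orthonormalization | finite | $dk/\gamma+k^2$ |
| LazySVD [1, 9] | finite | $(d+k)\,k/\sqrt\gamma$ |
| Algorithm 1, and the lower bound | finite | $\sqrt{d(d+k)}\,k/\sqrt\gamma+k^2$ |

For $d\le k\le d/\gamma$, Algorithm 1 improves on the better of the two earlier finite-precision bounds by the factor $\min\{\sqrt{k/d},\sqrt{d/(k\gamma)}\}$. This factor reaches $\gamma^{-1/4}$ at $k=d/\sqrt\gamma$. An iteration of trace-penalty minimization or LOBPCG on a block of $k$ vectors costs on the order of $(d+k)k$. Even with the optimal number of iterations, these methods would have the cost in the third row.

The other gaps also matter. For equally spaced gaps $\gamma_i=i\gamma$ and $k\ge d$, formula (2.3) gives a cost of order $k^2+k\sqrt{d/\gamma}$.

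Algorithm 1 saves dense work by performing additional SpMVs. Since the price $d$ in Theorem 2.1 is a free parameter, we can also show that this exchange is necessary.

**COROLLARY 4.1.** *Consider a flat profile with $n\ge(2k^2/\gamma)^8$. Let $R\ge1$ and $k\ge CR^2L^4$. A reliable solver that uses at most $Rk/\sqrt\gamma$ SpMVs needs at least $ck^2/(RL^4\sqrt\gamma)$ draws and updates in the worst case.*

*Proof.* Let $J$ bound the number of draws and updates. For every $d\in[1,k]$, Theorem 2.1 gives

$$dRk/\sqrt\gamma+J\ge c_2\sqrt{dk}\,k/(L^2\sqrt\gamma)$$

with an absolute constant $c_2\le1$. Take $\sqrt d=c_2\sqrt k/(2RL^2)$, so that the first term is half of the right-hand side. □

Under these assumptions, a method with a nearly optimal SpMV count must perform, up to logarithms, as much dense work as $1/\sqrt\gamma$ evaluations of (1.1).

## 5. Conclusion.

For unpreconditioned vector solvers with normwise rounding errors, logarithmic precision and polynomially large dimension, the worst-case cost of an eigenspace is given by (2.3) up to logarithmic factors. For a flat profile with $d\ll k\ll d/\gamma$, no reformulation within this model attains the cost of exact arithmetic. On the other hand, a slice of the right width is polynomially cheaper than performing dense work at every step.

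Several questions remain. Preconditioners, fast matrix multiplication and direct use of the entries of $A$ to build vectors are not covered by the lower bound. Neither is the regime in which $k$ is proportional to $n$. The constants of Algorithm 1 were chosen for the proof, and we have not studied its practical performance.

## Appendix A. Proofs of technical results.

We use two facts about a standard Gaussian $a\times b$ matrix. Each of the inequalities $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ [4]. If $a=b$, then $\sigma_{\min}\le t$ with probability at most $2.35\,t\sqrt b$ [17].

### A.1. Proof of Lemma 2.2.

Each $\beta_j$ has multiplicity at least $n/(2M)$. Taking $t=\sqrt M$ above, we find that (2.5) and $\max_j\|g_j\|\le2$ hold with probability $1-o(1)$. Call this event $\mathcal E$.

*The error rule.* We represent each stored vector as $x=s_x\bar x$. Either $s_x>0$ and $1/2<\|\bar x\|\le1$, or $s_x=0$ and $\bar x=0$. To *normalize* a nonzero vector is to multiply it by the power of two that brings its norm into $(1/2,1]$.

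Each draw, and each SpMV with a nonzero operand, consumes the next unused column $g_j$ of $G$. A draw sets $y_j=\eta g_j$ and returns $\sqrt n\,g_j$. An SpMV sets $y_j=A\bar x+\eta g_j$ and returns $s_xy_j$. If $\|g_j\|\le2$, its error is at most $us_x/2\le u\|x\|$. If $\|g_j\|>2$, which does not happen on $\mathcal E$, we commit no error instead. In both operations the new barred vector is the normalization of $y_j$.

For an update in which not both terms vanish, write $\alpha x+\beta y=s(a\bar x+b\bar y)$ with $s=\max(|\alpha|s_x,|\beta|s_y)$ and $|a|,|b|\le1$. The permitted error is at least $us/2$. Round $a$ and $b$ to the nearest multiples $a'$ and $b'$ of $u/4$, and put $v=a'\bar x+b'\bar y$. If $\|v\|\le u/4$, return zero. Otherwise return $sv$, and take the normalization of $v$ as the barred vector. The error is at most $us/2$ in either case. Inner products are exact.

After the run, put $y_j=\eta g_j$ for the unused columns, and let $Y=[y_1,\dots,y_M]$.

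*Counting runs.* We work on $\mathcal E$. The rows of $Y$ for the eigenvalue $\beta_0=0$ equal $\eta G_0$. Hence

$$\sigma_{\min}(Y)\ge\eta/(2\sqrt M),\qquad \|y_j\|\le2,\qquad \|Y\|\le2\sqrt M. \tag{A.1}$$

The *record* of a run lists the draws, updates and SpMVs. For each it gives the type, the indices of the operands, the rounded coefficients, and the normalizing exponent or a flag for zero. By (A.1) and $u/4<\|v\|\le3$, the exponents lie in a fixed range of length $O(L)$. Thus the record belongs to a fixed set of at most $e^{CLW}$ records, and this set does not depend on $G$.

By induction, each barred vector equals $Yc$ for a coefficient vector $c$ determined by the record. If $y_j$ arose from an SpMV, let the $j$-th column of $K$ be the coefficient vector of its barred operand. Let the other columns be zero. Then $K$ is determined by the record, is strictly upper triangular, has at most $W/d$ nonzero columns, and satisfies (2.4). Since $\|YK\|\le\sqrt M$, (A.1) gives $\|K\|\le2M/\eta$.

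*Bounding the amplification.* Let $G^{(i)}$ be the row of $G$ belonging to $\lambda_i$. By (2.4) and (A.1), the matrix $K$ of the run satisfies

$$\|\eta G^{(i)}(I-\lambda_iK)^{-1}\|\le n\qquad(i=1,\dots,k). \tag{A.2}$$

Now fix any $K$ arising from the set of records. Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $I-\lambda_iK$. The $i$-th inequality in (A.2) implies $|\eta G^{(i)}v_j|\le n\sigma_j$ for every $j$. The variables $G^{(i)}v_j$ are independent $N(0,1/n)$, so this has probability at most

$$\prod_j\min(1,\,n^{3/2}\sigma_j/\eta)\le e^{-\Phi_K(\lambda_i)}.$$

The rows are independent. Hence (A.2) holds for the fixed $K$ with probability at most $\exp(-\sum_i\Phi_K(\lambda_i))$. By a union bound, with probability at least $1-1/n$, no $K$ from the set with $\sum_i\Phi_K(\lambda_i)>CLW+\log n$ satisfies (A.2). This proves (2.6). The argument makes no assumption on how the solver chooses its operations. □

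### A.2. Proof of Lemma 2.3.

Write the acceptable matrix as $X=YD$. Let $X_*$ and $G_*$ consist of $r$ rows of $X$ and $G$ belonging to $-\gamma$. By (2.2), all $r$ singular values of $X_*$ are at least $1/2$. Choose $E\in\mathbb R^{k\times r}$ with orthonormal columns such that $|\det(X_*E)|\ge2^{-r}$, and define

$$P(z)=\eta(I-zK)^{-1}DE,\qquad p(z)=n^{r/5}\det\big(G_*P(z)\big).$$

Since $\det(I-zK)=1$,

$$\det\big(G_*P(z)\big)=\pm\det\begin{pmatrix}I-zK&P(0)\\G_*&0\end{pmatrix}.$$

At most $W/d$ columns on the right depend on $z$, each of them affinely. Therefore $\deg p\le W/d$, and in particular $\deg p\le M$.

By (2.4), $X_*E=G_*P(-\gamma)$. Hence $\log|p(-\gamma)|\ge r(\frac15\log n-\log2)\ge\frac16r\log n$.

Similarly, $G_{\beta_j}P(\beta_j)$ is a submatrix of $XE$, so (2.5) gives $\|P(\beta_j)\|\le4\sqrt M$. Consequently

$$n^{1/5}\|G_*\|\,\|P(\beta_j)\|\le12n^{-1/20}, \tag{A.3}$$

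and $|p(\beta_j)|\le12n^{-1/20}$ for large $n$. The Lebesgue constant of the points $\beta_j$ is at most $1+\frac2\pi\log(M+1)$ [19, Theorem 15.2]. Thus $|p|\le1$ on $[0,1]$, which proves (2.7).

Next, $P(z)=(I-zK)^{-1}P(0)$. By (A.3) with $j=0$, $|p(z)|$ is at most the product of the $r$ largest singular values of $(I-zK)^{-1}$. It follows that

$$\log^+|p(z)|\le r\log(1/\vartheta)+\Phi_K(z).$$

The singular values of $I-zK$ have product one, so

$$\Phi_K(z)=\sum_j\log\max\{\sigma_j(I-zK),\vartheta\}.$$

This expression has Lipschitz constant at most $M\|K\|/\vartheta\le2n^{5/2}/\eta^2$. It therefore changes by at most one over a distance $2\rho$. Since $\log(1/\vartheta)\le3L$, we obtain (2.8). □

### A.3. Proof of Lemma 2.4.

Put $T=\log(1/w)\ge1$, $\tau=\log(1/\gamma)\ge T+1$, $\delta=T/m$ and $x_j=(j-\frac12)\delta$. Then $\xi_j=-e^{-x_j}$, and $\omega_j$ is the integral of $e^{x-T}$ over $J_j=[(j-1)\delta,j\delta]$. Condition (2.10) reads $\delta T\log(1/\rho)\le c_1$. Taking $c_1\le1/2$, we have $\rho\le\delta\le1/2$.

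By scaling $p$ and passing to a limit, we may assume that $|p|<1$ on $[0,1]$. For $\zeta=x+\mathrm i\theta$ define

$$v(\zeta)=\log^+|p(-e^{-\zeta})|.$$

This function is continuous and subharmonic, so $\nu=\Delta v$ is a nonnegative measure. In the half-strip $x\ge0$, $|\theta|\le\pi$, we have $0\le v\le2N$ by (2.9). There $v$ vanishes near the edges $\theta=\pm\pi$ and for all large $x$. Let $\mathcal R$ be the rectangle $1\le x\le T+\frac12$, $|\theta|\le\frac12$.

*Step 1: from the discs to the axis.* If $|\zeta-x_j|\le\rho$, then $|e^{-\zeta}-e^{-x_j}|\le2\rho$, and hence $v(\zeta)\le h_j$. Let $D_j$ be the open disc of radius $\delta$ about $x_j$. By Jensen's formula, the mean of $v$ over $\partial D_j$ is at most $h_j+\frac1{2\pi}\log(1/\rho)\,\nu(D_j)$. By the Poisson inequality, $v$ is at most three times this mean on $J_j$.

If $x_j>2$, then $D_j\subset\mathcal R$ and $\omega_j\le3\delta e^{x-T}$ on $D_j$. Each point lies in at most two of the discs. On the intervals with $x_j\le2$ we use $v\le2N$. Summation gives

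$$\int_0^Tv(x)e^{x-T}dx\le CNe^{-T}+3\sum_j\omega_jh_j+C\delta\log(1/\rho)\int_{\mathcal R}e^{x-T}d\nu. \tag{A.4}$$

*Step 2: a test function.* Let $a=1-1/(4T)$ and $\varphi=\pi-|\theta|$. For $0\le x\le T$ we have $e^{x-T}\le e^{a(x-T)}\le2e^{x-T}$. For $x\le T$ define

$$\psi_1=e^{a(x-T)}\sin(a\varphi)-\tfrac14e^{3(x-T)/2}\sin(3\varphi/2).$$

We have $\sin(3\varphi/2)\le2\sin(a\varphi)$ on $[0,\pi]$. For $\varphi\le2\pi/3$ this holds because $\sin t/t$ decreases on $(0,\pi]$, and for larger $\varphi$ the left side is nonpositive. Hence

$$\psi_1\ge\tfrac12e^{a(x-T)}\sin(a\varphi). \tag{A.5}$$

On the segment $x=T$ we also have $\psi_1\ge c\sin(\varphi/2)=c\cos(\theta/2)$. For $\varphi\le5\pi/6$ this follows from (A.5), and for $\varphi\ge5\pi/6$ it follows from $-\sin(3\varphi/2)\ge1/\sqrt2$.

The second term of $\psi_1$ is harmonic in the strip, because $-\sin(3\varphi/2)=\cos(3\theta/2)$. The first is harmonic off the axis $\theta=0$. Its Laplacian is the measure on that axis with density $2a|\cos(a\pi)|e^{a(x-T)}$.

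With $q=e^{(\zeta-\tau)/2}$, define

$$\psi_2=c_3e^{(\tau-T)/2}\log\left|\frac{1+q}{1-q}\right|.$$

This function is positive in the open strip $|\theta|<\pi$. Its Laplacian is a point mass of weight $-2\pi c_3e^{(\tau-T)/2}$ at $\tau$. The logarithm equals $\frac12\log(1+4\operatorname{Re}q/|1-q|^2)$. For $x\le T+\frac12$ we have $|q|\le e^{-1/4}$, so $\psi_2$ is within absolute constant factors of $c_3e^{(x-T)/2}\cos(\theta/2)$ there. Fix the absolute constant $c_3$ so that $\psi_2<\psi_1$ on $x=T$, $|\theta|<\pi$.

Let $\chi_0(x)$ be a fixed smooth function that increases from $0$ for $x\le0$ to $1$ for $x\ge1$. Set

$$\psi=\min(\chi_0\psi_1,\psi_2)\quad(x\le T),\qquad \psi=\psi_2\quad(x\ge T).$$

Then $\psi\ge0$, and $\psi=\psi_2$ near each point of the open segment $x=T$. Moreover $\Delta(\chi_0\psi_1)\le\mu$. Here $\mu$ is the sum of $Ce^{-T}$ times area measure on $[0,1]\times[-\pi,\pi]$ and the measure $Ce^{x-T}dx$ on $[0,T]$. The minimum of two superharmonic functions is superharmonic. Applying this fact after subtracting a potential of $\mu$, we obtain in the open strip

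$$\Delta\psi\le\mu-2\pi c_3e^{(\tau-T)/2}\,\mathrm{Dirac}_\tau. \tag{A.6}$$

On $\mathcal R$ we have $a\varphi\ge\pi/2$, so $\sin(a\varphi)\ge\sin(a\pi)\ge1/(2T)$. Together with (A.5) and the estimate of $\psi_2$, this gives $\psi\ge ce^{x-T}/T$ on $\mathcal R$.

*Step 3: Green's identity.* The function $\psi$ vanishes for $x\le0$, so the supports of $v$ and $\psi$ meet in a compact subset of the open strip. We may therefore test (A.6) against mollifications of $v$ and pass to the limit. Since $v$ is continuous and $\psi$ is nonnegative and lower semicontinuous, this yields

$$2\pi c_3e^{(\tau-T)/2}v(\tau)+\frac cT\int_{\mathcal R}e^{x-T}d\nu\le\int v\,d\mu\le CNe^{-T}+C\int_0^Tv(x)e^{x-T}dx.$$

Insert (A.4). If $c_1$ is small enough, the finite integral over $\mathcal R$ on the right is absorbed by the one on the left. What remains is the claimed bound, because $e^{-T}=w$ and $e^{(T-\tau)/2}=\sqrt{\gamma/w}$. □

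### A.4. Proofs of Theorem 2.1 and Proposition 2.5.

Let a reliable solver have cost at most $W$. Then $W\ge k$. The assumption on $n$ gives $\mathcal W\le2(dk/\gamma_1)^2\le n^{1/4}$, so we may assume $W\le n^{1/4}$. By decreasing $c$ we may also assume that $n$ is large. On any test matrix in $\mathcal A$, the solver succeeds and the events in the proof of Lemma 2.2 occur together with probability at least $0.4$.

*The term $k^2$.* Take the test matrix whose wanted eigenvalues all equal $-1$. Let $\bar X=YD$ consist of the barred output vectors. The pair $(K,D)$ is determined by the record and the indices of the output, so it has at most $e^{CLW}$ possible values. If $X$ is acceptable, then

$$Q_k^{\mathrm T}\bar X=\eta G_-(I+K)^{-1}D$$

has condition number at most $32$.

For fixed $(K,D)$, this $k\times k$ matrix has independent, identically distributed, centered Gaussian rows. After multiplication on the right by a fixed orthogonal matrix, its columns are fixed multiples of independent standard Gaussian vectors. A condition number at most $32$ requires each column to make an angle of sine at least $1/32$ with the span of the preceding ones.

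For each of the last $\lfloor k/4096\rfloor$ columns, the complement of that span has dimension at most $k/4096$. The sine then has conditional mean at most $1/64$. By concentration on the sphere, it reaches $1/32$ with conditional probability at most $e^{-ck}$. For large $k$, a union bound gives $e^{CLW-ck^2}\ge0.4$. Hence

$$W\ge ck^2/L, \tag{A.7}$$

which also holds trivially for bounded $k$.

*The second term.* Let $i_*$ maximize $i\gamma_i^{-1/2}$, and put

$$\gamma=\gamma_{i_*},\qquad r=\lceil i_*/2\rceil,\qquad w=d/\kappa,\qquad S=\sqrt{d\kappa}\,r/\sqrt\gamma=\kappa r\sqrt{w/\gamma}.$$

Since $\sum_i\gamma_i^{-1/2}\le(1+\log k)\,i_*\gamma^{-1/2}$, the second term of $\mathcal W$ is at most $CS\log n$. It suffices to prove

$$W\ge cS\log n/L^2. \tag{A.8}$$

Let $C_0$ be a large absolute constant. We distinguish three cases.

*Case 1: $\kappa\le C_0dL^3$.* Place $r$ eigenvalues at $-\gamma$ and $k-r$ at $-1$. This test matrix belongs to $\mathcal A$. By (2.7) and (2.9),

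$$W\ge\frac{dr\log n}{12\sqrt\gamma}=\frac{S\log n}{12}\sqrt{d/\kappa},$$

which implies (A.8).

*Case 2: $\kappa>C_0dL^3$ and $w\le C_0\gamma(L/\log n)^2$.* Here $\kappa\le k$, so $S\le\sqrt{C_0}\,k^2L/\log n$. Thus (A.8) follows from (A.7).

*Case 3: $\kappa>C_0dL^3$ and $w>C_0\gamma(L/\log n)^2$.* Let $m=\lfloor\kappa/4\rfloor$. We have $e\gamma\le w\le1/e$, $\log(1/w)\le L$ and $\log(1/\rho)\le4L$. The assumptions of Lemma 2.4 on $w$, $m$ and $\rho$ therefore hold if $C_0$ is large.

Place $r$ eigenvalues at $-\gamma$, place $\lceil m\omega_j\rceil$ eigenvalues at each $\xi_j$, and place the remaining wanted eigenvalues at $-1$. At most $2m$ eigenvalues are placed at the $\xi_j$, and they all lie below $-w$.

We check that this defines a matrix in $\mathcal A$. By (2.3), some index $i_0\ge\kappa$ satisfies $\gamma_{i_0}\le w$. Let $i_1=\max(i_*,i_0)$. Then $r+2m\le i_1\le k$ and $\gamma_{i_1}\le w$. Together with $r\le i_*$, this gives (2.1).

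Apply Lemma 2.4 to the polynomial of Lemma 2.3, with $h_j=\Phi_K(\xi_j)+CrL$. By the choice of multiplicities and (2.6), $\sum_j\omega_j\Phi_K(\xi_j)\le CLW/m$. Therefore

$$r\log n\le C_1\sqrt{\gamma/w}\,\Big(\frac{Ww}{d}+\frac{LW}{\kappa}+rL\Big),$$

where $C_1$ does not depend on $C_0$. If $C_0\ge4C_1^2$, the last term contributes at most $\frac12r\log n$. Since $w/d=1/\kappa$, we obtain $W\ge cS\log n/L$. This proves Theorem 2.1.

*Proof of Proposition 2.5.* Only the definition of the record changes. Condition on the solver's random choices other than its draws. Let updates be exact. Treat draws and SpMVs as in Appendix A.1, taking $\bar x$ to be the normalization of the operand.

Every stored vector has the form $Yc$, and (A.1) gives $\eta\|c\|/(2\sqrt M)\le\|Yc\|\le2\sqrt M\|c\|$. Given $c$, the normalizing exponent of an SpMV operand thus has $O(L)$ possible values. Answer a request for $(Yc)^{\mathrm T}(Yc')$ by rounding to a multiple of $u\eta^2\|c\|\|c'\|/(4M)$, or exactly if this error is not permitted. On $\mathcal E$ the rounding is always permitted, and the answer has $e^{O(L)}$ possible values.

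The exponents and the answers determine all coefficient vectors inductively. Thus $(K,D)$ again belongs to a set of size $e^{CLW}$ that does not depend on $G$. The rest of the proof is unchanged. □

### A.5. Proof of Lemma 3.2.

*The filters.* We have $w\ge1/\Theta$, and $g\ge1/\Theta$ at each of the $O(\ell)$ levels. For $y\ge0$ we have $1+s^2y\le\mathcal T_s(1+y)\le\cosh(s\sqrt{2y})$. For $0\le y\le1$ we also have $\mathcal T_s(1+y)\ge\frac12e^{s\sqrt y}$. These inequalities give the following bounds.

- The filter $f$ takes values in $[-1,3]$ on $[-1,1]$, is at most one there outside $(-w,0)$, and satisfies

$$f(-t)-1\ge\min(t,w-t)/(2w)\qquad(0<t<w). \tag{A.9}$$

- We have $|q_g|\le1$ on $[-1,1+g/4]$ and $q_g\ge\Theta^{22}$ on $[1+g/2,1+2g]$. On $[-1,1+2g]$ we have $|q_g|\le\Theta^{O(1)}$.
- We have $|\chi|\le1$ on $[-1,1]$, $|\chi|\le\Theta^{-8}$ on $[0,1]$, and $\chi\ge1/3$ on $[-1,-w/2]$. Indeed, the integrand is symmetric about $-w/2$ and is at most one on $[-1,1]\setminus(-w,0)$. Its integral over $[-w/2,-w/4]$ is at least $\frac w{16}e^{0.8sw}\ge\Theta^8$.

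*Rounding errors.* Call a quantity *negligible* if it is at most $u\Theta^{O(1)}$, with an absolute exponent. The assumption on $u$ makes such quantities smaller than every fixed power of $\Theta$ used below.

In the Chebyshev recurrence on an interval containing the spectrum, a local error is propagated by Chebyshev polynomials of the second kind, whose norms grow at most linearly. Suppose products have relative error $u'\ge u$ and $s^2u'$ is small. Then a polynomial of degree $s$, bounded by $Q$ on the interval, is applied with $s$ products, $O(s)$ updates and error $O(s^3Qu')$ per unit vector. Hence all our filters are applied with negligible errors.

All blocks and thresholds passed to $\operatorname{orth}$ satisfy $\|Y\|,\tau,1/\tau\le\Theta^{O(1)}$. Up to negligible errors, $U=\operatorname{orth}(Y,\tau)$ therefore has orthonormal columns, equals $YS$ with $\|S\|\le1/\tau$, and satisfies $\|(I-UU^{\mathrm T})Y\|\le\tau$. It has at least $j$ columns if $\sigma_j(Y)\ge2\tau$, and fewer if $\sigma_j(Y)\le\tau/2$.

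Below, $P_V$ is the exact orthogonal projector onto the range of the stored $V$. We take $\Pi=I-P_V$ and $B=\Pi F\Pi$. Because $V$ is orthonormalized anew at every level, these operators are applied with negligible errors.

We use the Davis-Kahan theorem [5] in the following form. Let $P_1,P_2$ be orthogonal projectors onto invariant subspaces of symmetric matrices $S_1,S_2$. If the two associated spectra lie on opposite sides of an interval of length $\Delta$, then $\|P_1P_2\|\le\|S_1-S_2\|/\Delta$.

*The invariant.* We claim that on entry to level $g=2^{-j}$,

$$\|\Pi FP_V\|\le j\Theta^{-8},\qquad P_VFP_V\succeq(1+g)P_V,\qquad B\preceq(1+2g)\Pi. \tag{A.10}$$

This holds for $j=0$. Assume it at level $g$. Then $F$ is within $\Theta^{-7}$ of $P_VFP_V+B$. By Weyl's inequality, $B$ has at most $n_g$ eigenvalues above $1+g/4$. The symmetric matrix $H=\Pi q_g(B)$ thus has at most $n_g$ singular values above one.

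For a draw $\Omega\in\mathbb R^{n\times b}$, let $E$ contain $b$ orthonormal eigenvectors of $H$ with eigenvalues of largest modulus. For the draw in step 3 let $E=Q_k$. In each case $E$ is fixed before $\Omega$ is drawn. Hence

$$\|\Omega\|\le\Theta^2,\qquad \sigma_{\min}(E^{\mathrm T}\Omega)\ge\Theta^{-3} \tag{A.11}$$

fails with conditional probability at most $2\Theta^{-2}$. There are $O(\ell^2)$ such blocks, so (A.11) holds for all of them with probability at least $1-1/\Theta$. We assume this from now on.

We have $\sigma_{n_g+1}(H\Omega)\le\Theta^2$, so $U$ has at most $n_g$ columns. Together with the second part of (A.10) and the minimax principle, this gives statement (a).

When the inner loop stops, $\sigma_b(H\Omega)\le2\Theta^3$, and (A.11) gives $\sigma_b(H)\le2\Theta^6$. After a negligible change, we may regard $U$ as exactly orthonormal and orthogonal to $V$. Put $P_U=UU^{\mathrm T}$. The identity

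$$HE=H\Omega(E^{\mathrm T}\Omega)^{-1}-H(I-EE^{\mathrm T})\Omega(E^{\mathrm T}\Omega)^{-1}$$

and the bound $\|H(I-EE^{\mathrm T})\|\le\sigma_b(H)$ give $\|(I-P_U)H\|\le\Theta^{12}$. Let $P$ be the spectral projector of $B$ for $[1+g/2,\infty)$. Since $H\succeq\Theta^{22}I$ on its range,

$$\|(I-P_U)P\|\le\Theta^{-10}.$$

Put $R=(I-P)P_U(I-P)$ and $B'=BP+RBR$. The last inequality implies $\|P_UBP_U-B'\|=O(\Theta^{-10})$. The matrix $B'$ commutes with $P$ and equals $B$ on its range. On the complement its eigenvalues are at most $1+g/2$.

Up to a negligible error, $Z$ spans the spectral subspace for $[1+3g/4,\infty)$ of a symmetric matrix $\tilde B$ that is negligibly close to $P_UBP_U$. Let $P_Z$ project onto this subspace, and let $P'$ be the spectral projector of $B$ for $[1+7g/8,\infty)$. Applying the Davis-Kahan theorem to $B'$ and $\tilde B$ gives

$$\|(I-P)P_Z\|+\|(I-P_Z)P'\|=O(\Theta^{-9}).$$

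Consequently $\|(B-\tilde B)P_Z\|=O(\Theta^{-9})$, and hence $\|(I-P_Z)BP_Z\|=O(\Theta^{-9})$. This gives the first part of (A.10) at the next level.

On the range of $[V,Z]$, the two diagonal blocks of $F$ have eigenvalues at least $1+3g/4-O(\Theta^{-9})$. The off-diagonal block has norm $O(\Theta^{-7})$. This gives the second part, with $g/2$ in place of $g$.

Finally, a unit vector $x$ orthogonal to $V$ and $Z$ satisfies

$$x^{\mathrm T}Fx=x^{\mathrm T}Bx\le1+7g/8+3\|P'x\|^2\le1+g.$$

This gives the third part and completes the induction.

*The output.* Let $g$ be the last level, so that (A.10) now holds with $g/2$. On $[0,1]$ we have $f\le1$. By (A.9), $f(-t)\ge1+2g$ for $\gamma_1\le t\le w/2$. Let $P_0$ be the spectral projector of $A$ for these eigenvalues $-t$. The Davis-Kahan theorem, applied to $F$ and $P_VFP_V+B$, gives

$$\|P_+P_V\|\le2\Theta^{-6},\qquad \|(I-P_V)P_0\|\le\Theta^{-6}.$$

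The block $Y=[\chi(A)\Omega,V]$ thus satisfies $\|P_+Y\|\le4\Theta^{-6}$. Hence $\|P_+X\|\le5\Theta^{-2}\le\epsilon$, which proves (b).

Suppose now that $\lambda_k\le-\gamma_1$. Let $x$ be a unit vector in the range of $Q_k$, and let $x'$ be its component for the eigenvalues below $-w/2$. If $\|x'\|\ge1/4$, then (A.11) gives $\|\Omega^{\mathrm T}\chi(A)x\|\ge\Theta^{-3}/12$. Otherwise $\|P_Vx\|\ge3/4-\Theta^{-6}$. In both cases $\|Y^{\mathrm T}x\|\ge2\Theta^{-4}$. Thus $\sigma_k(Y)\ge2\Theta^{-4}$, which proves (c). □

### A.6. Proof of Theorem 3.1.

By Lemma 3.2(a), the block size at level $g$ is at most $\max(1,2n_g)\le2k\le n$. The matrix $A$ has exactly $k$ negative eigenvalues. Parts (b) and (c) therefore show that $X$ has exactly $k$ columns and satisfies (3.1).

If $\lambda_{k+1-i}>-w_0$, then $d/\gamma_i>\kappa$, and (2.3) forces $i\le\kappa$. Hence $V$ has at most $\kappa$ columns, and one product with $B$ costs $O(d/w+\kappa)=O(\kappa)$. The number of these products is at most

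$$C\ell\sum_g\frac{1+n_g}{\sqrt g}\le C\ell\Big(1+\sqrt{w_0/\gamma_1}+\sum_{i:\,f(\lambda_i)>1}(f(\lambda_i)-1)^{-1/2}\Big).$$

By (A.9), an eigenvalue $-t$ with $0<t<w_0$ contributes at most $\sqrt{2w_0}\,(t^{-1/2}+|w-t|^{-1/2})$ to the last sum. For the random width $w$,

$$\mathbb E\,|w-t|^{-1/2}\le4w_0^{-1/2}\le4t^{-1/2}.$$

By Markov's inequality, the sum is at most $C\sqrt{w_0}\sum_i\gamma_i^{-1/2}$ with probability at least $0.95$. Since $\kappa\sqrt{w_0}\le\sqrt{d\kappa}$, the products with $B$ cost $O(\ell\,\mathcal W)$ in total.

The other operations of step 2 cost $O(k^2)$ per level. Step 3 costs $O(\ell k\kappa+k^2)$, and $k\kappa\le k^2+dk\le\mathcal W$. □

### A.7. Proof of Proposition 3.3.

For $\mu\in[-1,1]$ let $A_\mu=(A-\mu I)/2$. A product with $A_\mu$ costs $d+1$ and has relative error $O(u)$. Run Algorithm 1 on $A_\mu$ with $\gamma_1=\gamma/8$ and $w_0=d/\max(d,k)$. Answer *yes* as soon as $U$, $V$ or $X$ has at least $k$ columns, and answer *no* if this never happens.

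Until the answer is given, $b<2k$ and $V$ has fewer than $k$ columns. The test therefore uses $O(k\ell(1+\sqrt{w_0/\gamma}))$ products with $B$, each of cost $O(d+k)$. Its total cost is $O(\ell)$ times (1.2).

By Lemma 3.2, except with probability $1/\Theta$, the answer *yes* implies $\lambda_k<\mu$ and the answer *no* implies $\lambda_k>\mu-\gamma/4$. Bisection with $O(\ell)$ tests thus yields an interval $[a,a+\gamma/2]$ that contains $\lambda_k$. For $\mu=a+\gamma$ we have $\lambda_k+\gamma/2\le\mu\le\lambda_{k+1}$. Hence $A_\mu$ satisfies (2.1) with the flat profile $\gamma/8$, and Theorem 3.1 completes the computation. □
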